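\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}^*}
\newcommand{\calH}{\mathcal{H}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\NonEqu}{NonEqu}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Regret Analysis for Shareable Arms\\ in Multi-Player Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selfish agents who share resources of unknown value must learn and compete at once. \citet{xu2023} modeled this as a multi-player bandit and showed that their algorithm SMAA gives every player logarithmic regret. Their proof uses five lemmas and two imported concentration theorems for adaptively sampled data. We prove the same theorem, for the same algorithm and under the same assumption, from two short lemmas. The only concentration inequality we need is the Chernoff bound for a fixed number of samples. The proof compares one number, the lowest share in a player's estimated equilibrium, with one fixed threshold. It keeps the logarithmic term and reduces the additive term from $10N^3K(13K+\delta^{-2})$ to $10N^2K\delta^{-2}$, for $N$ players, $K$ arms and gap parameter $\delta$. The guarantees on convergence and on strategic deviations follow with the same improvement.
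\end{abstract}

\section{Introduction}
A resource is often worth less to each user when more users choose it. Creators who cover the same topic divide its audience, and transmitters on the same channel divide its capacity. When the values of the resources are unknown, each agent has to estimate them while the others compete for them.

\citet{xu2023} studied this problem as a multi-player multi-armed bandit (MPMAB) in which colliding players split the reward of an arm. They proposed the algorithm Selfish MPMAB with Averaging Allocation (SMAA). Their main theorem is a finite-time bound on the regret of each player, whose leading constant matches their lower bound for Bernoulli rewards. Its proof adapts the analysis of parsimonious exploration \citep{combes2015,wang2020}. It needs a perturbation analysis of the floor formula for the equilibrium, and case distinctions on how the estimated and true supports differ. It also imports a concentration lemma at stopping times \citep[Lemma~5]{combes2015} and a self-normalized inequality proved by peeling \citep[Theorem~10]{garivier2011}.

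In this paper, we give a proof that needs none of these four components. The equilibrium consists of the $N$ largest numbers of the form $\mu_k/n$, where $\mu_k$ is the mean of arm $k$. Let $z^*$ be the smallest of these $N$ numbers and $\tilde z$ a player's estimate of it. Suppose that the arms he exploits are estimated within $\delta$. If $\tilde z\ge z^*-\delta$, he has found the equilibrium. If $\tilde z<z^*-\delta$, he has left out an arm whose mean exceeds $\tilde z$ by a margin of at least $\delta$. That margin lets a plain union bound replace peeling. Counting sample sizes instead of rounds replaces the stopping-time lemma.

Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof of the regret theorem for SMAA, for arbitrary rewards in $[0,1]$ and all $N$ and $K$.
\item The proof makes the additive term smaller by more than a factor of $N$, and it covers ties among the estimates.
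\item We deduce the convergence and robustness theorems of \citet{xu2023} with the smaller additive term.
\end{itemize}

\section{Preliminaries}
\subsection{Basic Setting}
We use the model of \citet{xu2023}, with $N$ players, $K$ arms and $T$ rounds. In round $t$, player $j$ picks an arm $\pi_j(t)\in[K]=\{1,\dots,K\}$, and $M_k(t)$ counts the players on arm $k$. Arm $k$ then produces a reward $X_k(t)\in[0,1]$ from a fixed law with mean $\mu_k>0$, independently of the past and of the current choices. The players on the arm divide this reward in proportion to fresh i.i.d.\ weights. Player $j$ observes his part $R_j(t)$ and the whole reward $X_{\pi_j(t)}(t)$.

Given the past and the current choices, a player on arm $k$ earns $\mu_k/M_k(t)$ in expectation. We call this his \emph{payoff}. Expected total rewards are thus expected sums of payoffs.

\paragraph{Other notations}
We write $\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with the usual conventions at $0$ and $1$, and $f(t)=\log t+4\log\log t$. The function $f$ is positive and increasing for $t\ge3$.

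\subsection{Evaluation Metrics}
\paragraph{Regret}
Each player is compared, round by round, with his best response:
\[
\Reg_j(T)=\sum_{t=1}^T\left(\max_{k\in[K]}\frac{\mu_k}{M_k(t)+\I[\pi_j(t)\ne k]}-R_j(t)\right).
\]

\paragraph{Non-equilibrium rounds}
$\NonEqu(T)$ is the number of rounds $t\le T$ in which $(M_k(t))_k$ differs from the equilibrium loads $(m_k^*)_k$ of Section~\ref{sec:ne}.

\paragraph{Robustness}
Suppose that one player switches to another policy. Gains and losses refer to the resulting changes in expected total reward. A policy profile is an \emph{$\epsilon$-Nash equilibrium} if the deviator never gains more than $\epsilon$. It is \emph{$(\beta,\epsilon)$-stable} \citep{boursier2020} if, whenever some player loses at least $u\ge0$, the deviator gains at most $\epsilon-\beta u$.

\section{Proposed Analysis}
We describe the equilibrium in Section~\ref{sec:ne}, recall SMAA in Section~\ref{sec:alg}, and state the guarantees in Section~\ref{sec:thm}. As in the original theorem, the players know $N$ and have distinct ranks $j\in[N]$.

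\paragraph{Basic assumption}
We call the numbers $\mu_k/n$, for $k\in[K]$ and $n\in[N]$, the \emph{quotients}.

\begin{assumption}[\citealp{xu2023}]\label{as}
The $NK$ quotients are distinct.
\end{assumption}

Let $\delta_0$ be the least distance between two points of the set formed by the quotients and $0$.

\subsection{Nash Equilibrium with Known Rewards}\label{sec:ne}
Let $z^*$ be the $N$-th largest quotient, and let $m_k^*$ be the number of quotients of arm $k$ among the $N$ largest. Put $\M=\{k:m_k^*>0\}$. Then
\begin{equation}\label{eq:top}
\sum_k m_k^*=N,\qquad\text{and}\qquad \mu_k/n\ge z^*\iff n\le m_k^*.
\end{equation}
Since $z^*\ge\mu_k/N$ for every $k$, we have $m_k^*=\lfloor\mu_k/z^*\rfloor$, and $z^*$ is the largest $z$ with $\sum_k\lfloor\mu_k/z\rfloor\ge N$. These are the definitions used by \citet{xu2023}.

The loads $m^*$ form a Nash equilibrium of the one-round game, because every player gets at least $z^*$ and any move pays less than $z^*$. Any other loads have an overloaded arm that pays less than $z^*$ and an underloaded arm that offers at least $z^*$, so they do not form one.

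Let $l^*$ be the list of length $N$ obtained by sorting $\M$ by decreasing share $\mu_k/m_k^*$ and repeating each arm $m_k^*$ times. Its last arm has share $z^*$.

\begin{example}
For $N=3$ and means $(0.9,0.5,0.2)$, the three largest quotients are $0.9$, $0.5$ and $0.45$. Hence $z^*=0.45$, $m^*=(2,1,0)$ and $l^*=(2,1,1)$.
\end{example}

\subsection{The SMAA Algorithm}\label{sec:alg}
We describe the policy of player $j$ and leave $j$ out of the notation for his statistics.

\paragraph{Initialization phase}
During the first $N\lceil K/N\rceil$ rounds, he pulls every arm at least once.

\paragraph{Exploration-exploitation phase}
The remaining rounds are grouped into blocks $s+1,\dots,s+N$, where $s$ is a multiple of $N$. At the start of a block, let $\tau_k$ be his number of pulls of arm $k$, and $\tilde\mu_k$ the average of the values $X_k(t)$ he has seen. He proceeds as follows.
\begin{enumerate}
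\item He selects the $N$ largest \emph{empirical quotients} $\tilde\mu_k/n$, with $k\in[K]$ and $n\in[N]$. Let $\tilde m_k$ of them belong to arm $k$, and let $\tilde z$ be the smallest of them. Arm $k$ is \emph{listed} if $\tilde m_k>0$.
\item He forms the list $\tilde l$ by sorting the listed arms by decreasing share $\tilde\mu_k/\tilde m_k$ and repeating each $\tilde m_k$ times. Its last arm has share $\tilde z$.
\item He computes the KL-UCB indices and the exploration set
\[
b_k=\sup\{q\in[\tilde\mu_k,1]:\tau_k\kl(\tilde\mu_k,q)\le f(s)\},\qquad
\calH=\{k\text{ unlisted}:b_k\ge\tilde z\}.
\]
\item In round $t$ of the block, he pulls the arm in position $((t+j)\bmod N)+1$ of $\tilde l$. The one exception is position $N$: if $\calH\neq\emptyset$, then with probability $1/2$ he pulls a uniformly random arm of $\calH$ instead.
\end{enumerate}

\begin{remark}
\citet{xu2023} compute $\tilde m$ by the floor formula. This agrees with the first step whenever the formula allocates exactly $N$ players, as their analysis presumes. Ties can prevent that, and we allow them to be broken arbitrarily in the first two steps. Any convention may be used for the indices when $s\le2$.
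\end{remark}

\subsection{Theoretical Guarantees of SMAA}\label{sec:thm}
Throughout, Assumption~\ref{as} holds, $0<\delta<\delta_0/2$ and $T\ge3$. The last condition is implicit in the original bound, which is undefined for $T=1$ and can be negative for $T=2$. Put
\[
L_k=\frac{\log T+4\log\log T}{\kl(\mu_k+\delta,\,z^*-\delta)}\quad(k\notin\M),\qquad C=10N^2K\delta^{-2}.
\]

\begin{theorem}\label{thm:reg}
If all players use SMAA, then for every player $j$,
\[
\E[\Reg_j(T)]\le\sum_{k\notin\M}(z^*-\mu_k)L_k+C.
\]
\end{theorem}

\begin{remark}
Since $C\le10N^3K(13K+\delta^{-2})$, this implies Theorem~3.3 of \citet{xu2023}. The proof is in Appendix~\ref{app:reg}, and its two lemmas are proved in Appendices~\ref{app:threshold} and~\ref{app:count}.
\end{remark}

\begin{theorem}\label{thm:noneq}
If all players use SMAA, then $\E[\NonEqu(T)]\le N\sum_{k\notin\M}L_k+C$.
\end{theorem}

\begin{theorem}\label{thm:stable}
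The profile in which all players use SMAA is an $\epsilon$-Nash equilibrium and is $(\beta,\epsilon+\beta\gamma)$-stable, where
\[
\beta=\frac{\delta_0}{z^*},\qquad \epsilon=\sum_{k\notin\M}(z^*-\mu_k)L_k+C,\qquad \gamma=\sum_{k\notin\M}L_k+C.
\]
\end{theorem}

\begin{remark}
These are Theorems~3.4 and~3.5 of \citet{xu2023} with $C$ as the additive term. They are derived in Appendix~\ref{app:cor} and play no part in the proof of Theorem~\ref{thm:reg}.
\end{remark}

\section{Related Works}
\paragraph{Shareable arms}
The model, the algorithm and the original forms of the three theorems are due to \citet{xu2023}. We know of no other proof of their regret theorem. \citet{xu2024} allow unequal weights and obtain regret $O(\log^{1+\eta}T)$, for any $\eta>0$, with a different algorithm. \citet{boursier2022} survey the wider MPMAB literature.

\paragraph{Parsimonious exploration}
Exploring in a single position of a list goes back to \citet{combes2015}. It was brought to MPMAB by \citet{proutiere2019} and \citet{wang2020}, and to selfish players by \citet{boursier2020}. The closest short analysis is that of \citet{proutiere2019}. It treats arms that cannot be shared, and it uses both the stopping-time lemma and the peeling inequality. We keep two things from this line of work: the three causes of error in Step~1 of our proof, and the standard count of exploratory pulls in Step~2. The reduction to those causes, and the bounds on how often they occur, are what we replace. The accounting of gains and losses for Theorem~\ref{thm:stable} follows \citet{xu2023}.

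\paragraph{Proof techniques}
Our tools have precedents, and the contribution is the argument that combines them for SMAA. Selecting the largest quotients is the Jefferson--D'Hondt apportionment rule, whose equivalence with the floor formula is classical \citep{balinski1982}. \citet{komiyama2015} compare the lowest selected score with a fixed threshold in their analysis of multiple-play Thompson sampling. Using a margin below the mean to avoid peeling comes from the KL-UCB analysis of \citet[Chapter~10]{lattimore2020}; \citet{nguyen2026} use the same margin inequality in a different multi-player model. Summing over sample sizes and dividing by the conditional probability of a pull are familiar from \citet{agrawal2013}.

\section{Conclusion}
We proved the regret theorem for SMAA from one threshold comparison and the Chernoff bound. The argument gives a smaller additive term and also yields the convergence and robustness guarantees. We did not revisit the lower bound of \citet{xu2023} or their extension to unknown ranks, which are separate results.

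\appendix
\section{Omitted Proofs}
\subsection{Notations and Lemmas}
We set aside the first $3NK$ rounds, which include the initialization. From now on, a \emph{block} is one with $3NK\le s<T$, so that $0<f(s)\le f(T)$. We let the last block run to completion even if it passes $T$. Define the threshold
\[
\theta=z^*-\delta\in(0,1).
\]
A block is \emph{good} for a player if $\tilde l=l^*$ and $\tilde z\ge\theta$, and \emph{bad} otherwise. Both lemmas concern one fixed player.

\begin{lemma}\label{lem:threshold}
Suppose that, in some block, $|\tilde\mu_k-\mu_k|<\delta$ for every listed arm $k$. If $\tilde z\ge\theta$, the block is good. If $\tilde z<\theta$, some arm of $\M$ is unlisted.
\end{lemma}

\begin{lemma}\label{lem:count}
For every arm $k$ and every $\eta>0$, each of the following has expectation at most $\eta^{-2}$:
\begin{enumerate}
\item[(i)] the number of blocks in which $|\tilde\mu_k-\mu_k|\ge\eta$ and the player pulls $k$;
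\item[(ii)] the number of blocks in which $b_k<\mu_k-\eta$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:reg}}\label{app:reg}
\begin{proof}
\emph{Step 1: each player has at most $8K\delta^{-2}$ bad blocks in expectation.}
An unlisted arm $k$ has $\tilde\mu_k\le\tilde z$, and either $k\in\calH$ or $b_k<\tilde z$. So by Lemma~\ref{lem:threshold}, every bad block has an arm $k$ of one of three kinds:
\begin{enumerate}
\item[(a)] $k$ is listed and $|\tilde\mu_k-\mu_k|\ge\delta$;
\item[(b)] $k\in\M\cap\calH$ and $\tilde\mu_k<\theta$;
\item[(c)] $k\in\M$ and $b_k<\theta$.
\end{enumerate}
Fix $k$. These events are determined at the start of the block, and the player then visits every position of his list once. Given (a), he pulls $k$ in the block with probability at least $1/2$. Given (b), he does so with probability at least $1/(2K)$. Thus, in each block,
\[
\Prob[\text{(a)}]\le2\,\Prob[\text{(a) and $k$ is pulled}],\qquad
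\Prob[\text{(b)}]\le2K\,\Prob[\text{(b) and $k$ is pulled}].
\]
Sum over blocks and arms, using Lemma~\ref{lem:count} with $\eta=\delta$ for (a), and with $\eta=\mu_k-\theta$ for (b) and (c). The expected number of bad blocks is at most
\[
2K\delta^{-2}+(2K+1)\sum_{k\in\M}(\mu_k-\theta)^{-2}.
\]
The means in $\M$ are at least $\theta+\delta$ and more than $\delta$ apart. The last sum is therefore at most $\sum_{i\ge1}(i\delta)^{-2}\le2\delta^{-2}$, and the total is at most $8K\delta^{-2}$.

\medskip
\emph{Step 2: in his good blocks, a player pulls an arm $k\notin\M$ at most $L_k+\delta^{-2}$ times in expectation.}
In a good block $k$ is unlisted, so it is pulled at most once, and only if $b_k\ge\tilde z\ge\theta$. By Lemma~\ref{lem:count}(i), the pulls with $\tilde\mu_k\ge\mu_k+\delta$ contribute at most $\delta^{-2}$. As $\mu_k\le z^*-\delta_0$, every other pull has $\tilde\mu_k<\mu_k+\delta<\theta\le b_k$. Monotonicity of $\kl$ and the definition of $b_k$ then give
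\[
\tau_k\kl(\mu_k+\delta,\theta)\le\tau_k\kl(\tilde\mu_k,\theta)\le f(T),
\]
that is, $\tau_k\le L_k$. These pulls have distinct values of $\tau_k\ge1$, so there are at most $L_k$ of them.

\medskip
\emph{Step 3: the regret.}
Call a round $t\le T$ \emph{clean} if it lies in a block that is good for all players. By Step~1 and $\delta<1/2$, the expected number $U$ of other rounds satisfies
\begin{equation}\label{eq:U}
U\le3NK+N^2\cdot8K\delta^{-2}\le9N^2K\delta^{-2}.
\end{equation}
In a clean round, the players hold the $N$ different positions of $l^*$. The loads are therefore $m^*$, except that the player in position $N$ may have left an arm of share $z^*$ to be alone on an arm outside $\M$. In either case,
\begin{equation}\label{eq:clean}
\frac{\mu_k}{M_k(t)+1}\le z^*\ \text{ for every arm $k$},\qquad
\frac{\mu_k}{M_k(t)}\ge z^*\ \text{ for every occupied $k\in\M$}.
\end{equation}
So a player on an arm of $\M$ is playing a best response, and a player on $k\notin\M$ falls short of one by at most $z^*-\mu_k$. In a round that is not clean, he falls short by at most $1$. By Step~2 and \eqref{eq:U},
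\[
\E[\Reg_j(T)]\le U+\sum_{k\notin\M}(z^*-\mu_k)(L_k+\delta^{-2})\le\sum_{k\notin\M}(z^*-\mu_k)L_k+C.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:noneq} and~\ref{thm:stable}}\label{app:cor}
\begin{proof}[Proof of Theorem~\ref{thm:noneq}]
A clean round has loads $m^*$ unless some player pulls an arm outside $\M$. By Step~2 and \eqref{eq:U},
\[
\E[\NonEqu(T)]\le U+N\sum_{k\notin\M}(L_k+\delta^{-2})\le N\sum_{k\notin\M}L_k+C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Compare the run in which all players use SMAA with a run in which player $j$ deviates. Use the same values $X_k(t)$ and the same private randomness for the other players. Their actions depend on nothing else, so they are the same in both runs. Clean rounds, $\pi_j(t)$ and $M_k(t)$ refer to the first run. Call a round \emph{costly} if it is clean, $\pi_j(t)\in\M$, and the deviator pulls an arm other than $\pi_j(t)$. Let $Q$ be the expected number of costly rounds.

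By \eqref{eq:clean}, in a costly round the deviator trades a quotient that is at least $z^*$ for a different quotient that is at most $z^*$. His payoff falls by at least $\delta_0$. In any other round he gains at most what a best response would gain. By Theorem~\ref{thm:reg}, his total gain is at most $\epsilon-\delta_0Q$, which proves the first claim.

A player $i\ne j$ loses only when the deviator joins his arm $k$. In a costly round this loss is $\mu_k/\bigl(M_k(t)(M_k(t)+1)\bigr)\le z^*$, by \eqref{eq:clean}. Any other round in which the runs differ is not clean, or is clean with $\pi_j(t)\notin\M$. By Step~2 and \eqref{eq:U}, there are at most $\gamma$ such rounds in expectation, and each costs him at most $1$. So he loses at most $\gamma+z^*Q$.

If he loses at least $u$, then $Q\ge(u-\gamma)/z^*$, and the deviator gains at most $\epsilon+\beta\gamma-\beta u$. If it is the deviator himself who loses at least $u$, the same bound holds because $\beta\le1$.
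\end{proof}

\subsection{Proof of Lemma~\ref{lem:threshold}}\label{app:threshold}
\begin{proof}
Suppose that $\tilde z\ge\theta$. Every listed arm satisfies
\[
\mu_k/\tilde m_k>\tilde\mu_k/\tilde m_k-\delta\ge\tilde z-\delta>z^*-\delta_0.
\]
No quotient lies strictly between $z^*-\delta_0$ and $z^*$, so \eqref{eq:top} gives $\tilde m_k\le m_k^*$. Both vectors sum to $N$, hence $\tilde m=m^*$. The true shares are more than $2\delta$ apart and are estimated within $\delta$, so they are sorted correctly. Thus $\tilde l=l^*$.

For the second claim, suppose that all arms of $\M$ are listed. Then each of the $N$ quotients that are at least $z^*$ has an empirical value above $\theta$, and so $\tilde z>\theta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}
\begin{proof}
Write $\mu=\mu_k$. Take the successive rewards of arm $k$ seen by the player, followed by fresh draws $X_k(t)$ from the rounds after the last block. They are i.i.d.\ by Lemma~\ref{lem:skip}. Let $Y_n$ be the average of the first $n$, so that $\tilde\mu_k=Y_{\tau_k}$ in every block. For $x\ge0$, define
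\[
D(x)=\{n\ge1:\ n\kl(Y_n,\mu)\ge x+2n\eta^2\}.
\]
By Lemma~\ref{lem:chernoff},
\begin{equation}\label{eq:D}
\E|D(x)|\le\sum_{n\ge1}2e^{-x-2n\eta^2}\le e^{-x}\eta^{-2}.
\end{equation}
Also, if $q$ lies between $p$ and $\mu$, then $v(1-v)\le1/4$ gives
\begin{equation}\label{eq:kl}
\kl(p,\mu)=\kl(p,q)+\int_q^\mu\frac{v-p}{v(1-v)}\,dv\ \ge\ \kl(p,q)+2(\mu-q)^2.
\end{equation}

(i) In each of these blocks, \eqref{eq:kl} with $p=q=\tilde\mu_k$ shows that $\tau_k\in D(0)$. The blocks have distinct values of $\tau_k$, because $k$ is pulled in each. So there are at most $|D(0)|$ of them, and \eqref{eq:D} applies.

(ii) If $b_k<\mu-\eta$ in the block after round $s$, then $\tilde\mu_k<\mu-\eta$ and $\tau_k\kl(\tilde\mu_k,\mu-\eta)>f(s)$. Now \eqref{eq:kl} with $p=\tilde\mu_k$ and $q=\mu-\eta$ shows that $\tau_k\in D(f(s))$. By \eqref{eq:D}, this has probability at most $e^{-f(s)}\eta^{-2}$. It remains to sum over $s$:
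\[
\sum_{s\ge3}e^{-f(s)}=\sum_{s\ge3}\frac1{s\log^4s}\le\frac13+\int_3^\infty\frac{dv}{v\log^4v}=\frac13+\frac1{3\log^33}<1.\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}
The proofs use only the following two classical facts from outside this paper.

\begin{lemma}[Chernoff bound; {\citealp[Theorem~1]{hoeffding1963}}]\label{lem:chernoff}
Let $Y_n$ be the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$. Then $e^{-n\kl(y,\mu)}$ bounds $\Prob[Y_n\ge y]$ for $y\in[\mu,1]$, and bounds $\Prob[Y_n\le y]$ for $y\in[0,\mu]$. Adding the two tails gives $\Prob[n\kl(Y_n,\mu)\ge x]\le2e^{-x}$ for all $x>0$.
\end{lemma}

\begin{lemma}[Optional skipping; \citealp{doob1936}]\label{lem:skip}
Let $X(1),X(2),\dots$ have a common law. Suppose that, for some filtration $(\mathcal F_t)$, each $X(t)$ is independent of $\mathcal F_t$ and measurable with respect to $\mathcal F_{t+1}$. If $t_1<t_2<\cdots$ are finite random times with $\{t_n=t\}\in\mathcal F_t$ for all $n$ and $t$, then $X(t_1),X(t_2),\dots$ are i.i.d.\ with that law.
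\end{lemma}

We apply Lemma~\ref{lem:skip} with $\mathcal F_t$ generated by the rounds before $t$ and the choices made in round $t$. It is the usual justification for treating the successive rewards of an arm as an i.i.d.\ sequence.

\end{document}
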